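# Solid-Angle-Sensitive Bounds for Approximate Nearest-Neighbor Classification in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary-sensitive data structures for nearest-neighbor classification measure a training set by counting the points that lie along its class boundaries. These counts are fragile: changing one label can raise the number $k$ of border points from $0$ to $n$. This paper asks whether some stable quantity governs the space needed for approximate classification, and shows that one does. Count each training point by the fraction of directions in which its Voronoi cell meets another class, and let $\omega$ be the total. Then $\omega\le k$, inserting a point never decreases $\omega$, and one insertion, deletion or relabeling changes it by at most $2$.

For Euclidean space of fixed dimension $d\ge2$, two or more classes, and $0<\varepsilon\le\frac12$, we give a data structure that returns the class of an $\varepsilon$-approximate nearest-neighbor in $\mathcal O(\log\frac\omega\varepsilon)$ time using $\mathcal O(\omega\,\varepsilon^{-(d-1)/2}\log\frac1\varepsilon)$ space. It is built in polynomial time. In the worst case over training sets with a given bound on $\omega$, any data structure needs $\Omega(\omega\,\varepsilon^{-(d-1)/2})$ bits, whatever its query time.

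**Keywords and phrases** nearest-neighbor classification, approximate Voronoi diagrams, border points, solid angles, space lower bounds

## 1 Introduction

Let $P$ be a *training set* of $n$ distinct points in $\mathbb R^d$, where each $p\in P$ has a *label* $l(p)$ naming its class. Points of different classes are *enemies*. Given $0<\varepsilon\le\frac12$, the problem of *$\varepsilon$-classification* is to preprocess $P$ so that, for any query $q\in\mathbb R^d$, we can report the label of a point whose distance to $q$ is at most $1+\varepsilon$ times the smallest one. Throughout, distances are Euclidean and $d\ge2$ is a constant. The number of classes is not assumed to be constant.

The exact classification is determined by the *border points*, whose Voronoi cells share a wall (a facet) with the cell of an enemy. It is therefore natural to seek data structures whose size depends on their number $k$, or on a similar count, in place of $n$. But a count gives full weight to a point that barely touches the boundary. Place $n-1$ red points on a sphere and one more at its center, so that $k=0$. If the central point is mislabeled as blue, then $k=n$. No bound in terms of $k$ survives this single error.

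*Is there a measure of the class boundaries that is at most $k$, is stable under such errors, and still bounds the space needed for $\varepsilon$-classification?*

We answer this question by weighing the border points. From each $p\in P$, shoot a ray in a uniformly random direction. Let $\omega(p)$ be the probability that, on leaving the Voronoi cell of $p$, the ray enters the cell of an enemy. The *border angle* of $P$ is
$$\omega=\omega(P)=\sum_{p\in P}\omega(p).$$
In the example above, $\omega\le2$.

### 1.1 Related Work

Any structure for approximate nearest-neighbor (ANN) search also solves $\varepsilon$-classification. Logarithmic query time is achieved by approximate Voronoi diagrams (AVDs) [4, 14]. Arya, da Fonseca and Mount [3] reduced their space to $\mathcal O(n/\varepsilon^{d/2})$, a bound still given as the state of the art in [1]. Three lines of work are closer to ours.

**Boundary-sensitive structures:** Our starting point is the Chromatic AVD of Flores-Velazco and Mount [10]. With logarithmic query time, it has size about $k_\varepsilon/\varepsilon^d$, and it also offers tradeoffs with less space and slower queries. Here $k_\varepsilon\ge k$ counts the *$\varepsilon$-border points*, those that are $\varepsilon$-approximate nearest-neighbors of some query together with an enemy. (If queries range over all of $\mathbb R^d$ and there are at least two classes, a distant query shows that $k_\varepsilon=n$.) In the plane, exact classification takes $\mathcal O(k)$ space and logarithmic time [6]. For computing border points in higher dimensions, see [8].

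**Coresets:** Let $\kappa$ be the number of points that are the nearest enemy of some point, and let $\Delta$ be the spread of $P$, the ratio of its largest and smallest pairwise distances. There are coresets for $\varepsilon$-classification of size $\mathcal O(\kappa\log(2\Delta)/\varepsilon^{\mathcal O(d)})$ [9]. These depend on the spread.

**Solid angles:** Weighing Voronoi neighbors by solid angle is an old idea in crystallography [17]. In the plane, these weights are, up to normalization, the exterior dihedral angles of ideal hyperbolic polyhedra [19]. Polianskii and Pokorny [18] classify by integrating over Voronoi walls with random rays. Friedman and Rafsky [11] compare two classes by counting bichromatic edges in a minimum spanning tree, and we will see that $\omega$ is the expectation of the same count in a different, random tree. We are not aware of earlier work that proves the monotonicity of $\omega$, or that uses it to bound a data structure.

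### 1.2 Contributions

Space is measured in words of a real RAM. Queries use only arithmetic, comparisons and pointers. Preprocessing may also use floors and elementary functions.

▶ **Theorem 1.** *Let $d\ge2$ be fixed, let $P\subset\mathbb R^d$ be a training set with at least two classes and border angle $\omega$, and let $0<\varepsilon\le\frac12$. There is a data structure for $\varepsilon$-classification with*
$$\textit{Query time: }\ \mathcal O\Big(\log\frac\omega\varepsilon\Big)\qquad\qquad\textit{Space: }\ \mathcal O\Big(\frac{\omega}{\varepsilon^{(d-1)/2}}\log\frac1\varepsilon\Big).$$
*It can be constructed in time polynomial in $n$ and $1/\varepsilon$.*

The border angle is bounded in terms of each earlier parameter, and in terms of some new ones.

▶ **Corollary 2.** *In Theorem 1, $\omega$ may be replaced by any of the following:*

- *$k+t$, if $P$ arises by $t$ insertions, deletions and relabelings from a training set with $k$ border points;*
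- *the number of points outside the largest class;*
- *$\kappa\log(2\Delta)$.*

Thus, at logarithmic query time, Theorem 1 improves both the parameter and the exponent of $1/\varepsilon$ in the bounds of [3] and [10]. A mislabeled point costs no more than a constant number of border points. Moreover, in terms of $\omega$, slower queries cannot buy a substantial saving in space.

▶ **Theorem 3.** *Let $d\ge2$ be fixed, $W\ge2$ and $0<\varepsilon\le\frac12$, and put $m=W/\varepsilon^{(d-1)/2}$. Any deterministic data structure that $\varepsilon$-classifies all two-class training sets in $\mathbb R^d$ with $\omega\le W$ uses $\Omega(m)$ bits on one of them. If it may also store real numbers, and a query takes at most $T$ arithmetic operations, comparisons and memory accesses, then it uses $\Omega(m/(T+\log m))$ words.*

The lower bound concerns the worst case for a given $\omega$. It says nothing about an individual training set, nor about optimality in terms of $n$ or $k$. Also, we do not match the near-linear preprocessing time of [10].

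## 2 Preliminary Ideas and Intuition

**Preliminaries.** Write $\mathsf d_{\rm nn}(q)$ for the distance from $q$ to $P$, and $\mathsf d_{\rm ne}(p)$ for the distance from $p\in P$ to its nearest enemy. Let $\mathbb B$ be the closed unit ball.

Fix $p\in P$ and a unit vector $u$. The *successor* of $(p,u)$ is the point whose Voronoi cell is entered when the ray from $p$ in direction $u$ leaves the cell of $p$. As in [8], it is convenient to invert at $p$, writing $z^*=(z-p)/|z-p|^2$. If $\langle u,z^*\rangle>0$, the ray meets the bisector of $p$ and $z$ after distance $1/(2\langle u,z^*\rangle)$. Otherwise it never meets it. Hence
$$\text{the successor is the point } z\ne p \text{ that maximizes }\langle u,z^*\rangle,\text{ provided the maximum is positive.}\tag{1}$$
Ties have probability zero and will be ignored.

Let $w_P(p,z)$ be the probability that the successor is $z$. This is the normalized solid angle that the common wall of $p$ and $z$ subtends at $p$. Reflection in the bisector fixes that wall and exchanges the two points, so
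$$w_P(p,z)=w_P(z,p)\qquad\text{and}\qquad\sum_z w_P(p,z)\le1.\tag{2}$$
The border angle $\omega(P)$ is the sum of $w_P(p,z)$ over all ordered pairs of enemies.

▶ **Lemma 4** (Monotonicity and Stability). *If $S\subseteq P$, then $\omega(S)\le\omega(P)$. One insertion, deletion or relabeling changes $\omega$ by at most $2$.*

**Proof.** For disjoint sets $X$ and $Y$, let ${\rm cut}(X,Y)$ be the sum of $w_{X\cup Y}(x,y)$ over $x\in X$ and $y\in Y$. Add a point to $Y$. By (1), a ray from $X$ whose successor was in $Y$ either keeps that successor or switches to the new point. So the cut is nondecreasing in $Y$. By (2) the cut is symmetric, so it is nondecreasing in $X$ as well. Monotonicity follows, since $\omega(P)=\sum_c{\rm cut}(P_c,P\setminus P_c)$, where $P_c$ ranges over the classes.

When $p$ is inserted or relabeled, the only rays whose contribution can change are those that start at $p$ or have $p$ as their successor afterwards. By (2), their total measure is at most $2$. A deletion is the reverse of an insertion. ◀

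▶ **Lemma 5.** *Suppose $P$ has $c\ge2$ classes, and $n_0$ of its points lie outside the largest class. Then*
$$c-1\ \le\ \omega\ \le\ \min\{k,\ 2n_0,\ 5^d\kappa\log_2(2\Delta)\}.$$

**Proof.** Use the same random direction $u$ at all points. Every point except the highest in direction $u$ has a successor, which is higher. These edges form a spanning tree, and $\omega$ is the expected number of its bichromatic edges. That number is at least $c-1$.

We have $\omega\le k$ because $\omega(p)\le1$, and $\omega(p)=0$ unless $p$ is a border point. Every pair of enemies has a member outside the largest class, so (2) gives $\omega\le2n_0$.

For the last bound, group the points by their nearest enemy $e$ and by a range $\rho\le\mathsf d_{\rm ne}(p)<2\rho$. At most $\kappa\log_2(2\Delta)$ groups are needed. A ray from $p$ with an enemy successor travels at least $\rho/2$ inside the cell of $p$. So this cell contains at least a fraction $\omega(p)$ of the ball of radius $\rho/2$ about $p$. Within a group, these regions have disjoint interiors and lie within distance $5\rho/2$ of $e$. Each group therefore contributes at most $5^d$. ◀

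Lemmas 4 and 5 show that Corollary 2 follows from Theorem 1.

Our other tool is a data structure for upper envelopes. It is a hierarchy in the style of [1, 3] that is refined only where two labels compete. The proof is in Appendix A.

▶ **Lemma 6** (Labeled Envelopes). *Let $G$ be a finite nonempty family of labeled affine functions with gradients in $\mathbb B$, where a function may occur with several labels. Let $0<\delta\le1$. Let $Y_\theta$ be the set of gradients of those members that have a differently labeled member with gradient at distance at most $\theta$. Let $m_\theta$ be the least number of balls of radius $\theta$ that cover $Y_\theta$. There is a data structure of size*
$$\mathcal O\Big(1+\sum_\theta m_\theta\,(\theta/\delta)^{(d-1)/2}\Big),\qquad\theta\text{ ranging over the powers of two in }[\delta,2],$$
*that, given $q\in\mathbb B$, returns in $\mathcal O(\log\frac2\delta)$ time the label of some $g\in G$ with $g(q)\ge\max_{g'\in G}g'(q)-\delta$. It can be built in time polynomial in $|G|$ and $1/\delta$.*

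**New Ideas and Intuitions.** Monotonicity lets us bound $\omega$ from below using any convenient subset of $P$. A first subset will show that there are only $\mathcal O(\omega)$ separate places where classes meet. We call these places *hubs*.

Counting hubs is not enough, because information can be spread over many scales around a single hub. In the plane, take a red point $e_1$ and a blue point $e_2$, the standard basis vectors. For each $i=1,\dots,n-2$, add either a red point $4^ie_1$ or a blue point $4^ie_2$. If $\varepsilon<\frac14$, the answer to the query $4^i(e_1+e_2)$ reveals the $i$-th choice, so $n-2$ bits are needed. Yet $\kappa=2$, and the minimum spanning tree has only one bichromatic edge. Neither of these counts can therefore replace $\omega$.

If the two classes lie on opposite rays instead, one hyperplane serves all scales. What matters is how far the classes bend away from being opposite. We will show that a bend of $\beta$ can be stored in $\mathcal O(\beta\,\varepsilon^{-(d-1)/2}\log\frac1\varepsilon)$ space, and that it contributes $\Omega(\beta)$ to the border angle.

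## 3 Data Structure Construction

The construction has two steps.

- *The Hub step* (Section 3.1) selects the hubs and assigns each query to one of them.
- *The Shell step* (Section 3.2) divides the space around each hub into concentric shells, and builds one of three structures for each.

We use the parameters
$$M=\varepsilon^{-(d-1)/2},\qquad\eta=\varepsilon/10^4,\qquad\beta_0=\sqrt{\eta/8},\qquad\Lambda=2^L.$$
Here $L=\mathcal O(\log\frac1\varepsilon)$ is the least integer with $\Lambda\ge C/\eta$, for a sufficiently large constant $C\ge12$ depending on $d$.

### 3.1 The Hub Step

Give each $p\in P$ the closed ball of radius $2\,\mathsf d_{\rm ne}(p)$ centered at $p$. Scan the points in nondecreasing order of $\mathsf d_{\rm ne}$. Make a point a *hub* if its ball is disjoint from the balls of all earlier hubs. Let $N$ be the set of hubs.

▶ **Lemma 7.** *Every $p\in P$ lies within distance $4\,\mathsf d_{\rm ne}(p)$ of a hub, and $|N|=\mathcal O(\omega)$.*

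**Proof.** The ball of $p$ meets the ball of some hub, and the latter is no larger. This proves the first claim.

Let $S$ consist of the hubs and one nearest enemy $\bar o$ of each hub $o$. The ball of $o$ contains no point of $S$ other than $o$ and $\bar o$. By (1), every direction within $60^\circ$ of $\bar o-o$ has successor $\bar o$ in $S$. Hence $\omega(S)=\Omega(|N|)$, and Lemma 4 applies. ◀

Next, put the hubs in farthest-first order [13]. The *radius* $R_o$ of a hub is its distance to the set of preceding hubs, and the first hub has radius $\infty$. This order has two standard properties.

- **(G1)** Distinct hubs satisfy $|o-o'|\ge\min(R_o,R_{o'})$. In particular, a ball of radius $\mathcal O(t)$ contains $\mathcal O(1)$ hubs of radius at least $t$.
- **(G2)** For every $t>0$, each hub is at distance less than $t$ from a hub of radius at least $t$.

▶ **Lemma 8.** *With $\mathcal O(|N|)$ space, we can assign to any query $q$, in $\mathcal O(\log2|N|)$ time, a hub $o$ with $|q-o|\le5R_o$ and the following property. If $p\in P$ satisfies*
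$$|q-p|^2\le\mathsf d_{\rm nn}(q)^2+\eta\,|q-o|^2,\tag{3}$$
*then $l(p)$ is a correct answer for $q$.*

**Proof.** We use a variant of the net-tree [15]. By (G2), each hub $o$ other than the first can be given a parent of radius at least $2R_o$ at distance less than $2R_o$.

Given $q$, use a BBD tree on $N$ [5] to find a hub $o_0$ whose distance $t_0$ from $q$ is at most twice the distance from $q$ to $N$. This takes linear space and logarithmic time. Let $o$ be the first hub on the path from $o_0$ to the root with $R_o\ge t_0$. Radii increase along this path, so a heavy-path decomposition and one binary search find $o$ within the same bounds. Since radii at least double at each step, $|o-o_0|\le4t_0$. Therefore $|q-o|\le5t_0\le5R_o$.

Suppose that $p$ satisfies (3). If $p$ has the label of a nearest-neighbor of $q$, we are done. Otherwise $\mathsf d_{\rm ne}(p)\le2|q-p|$, so by Lemma 7 some hub is within $9|q-p|$ of $q$. Thus $|q-o|\le90|q-p|$, and (3) gives $(1-\varepsilon)|q-p|^2\le\mathsf d_{\rm nn}(q)^2$. Finally, $(1-\varepsilon)(1+\varepsilon)^2\ge1$ for $\varepsilon\le\frac12$. ◀

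### 3.2 The Shell Step

Fix a hub $o$ and take it as the origin. The query $q=o$ is answered by $l(o)$. For $p\in P$, define the affine function
$$g_p(q)=2\langle q,p\rangle-|p|^2=|q|^2-|q-p|^2.$$
Call a label *acceptable* for $q$ if some point $p$ with that label has $g_p(q)\ge\max_{z\in P}g_z(q)-\eta|q|^2$. This is condition (3), so it suffices to return an acceptable label whenever $0<|q|\le5R_o$.

For $i\in\mathbb Z$, *shell $i$* of $o$ is $\{x:\Lambda^i\le|x|<\Lambda^{i+1}\}$. It consists of $L$ *rings* $\{x:r/2\le|x|<r\}$, with $r$ a power of two. A shell or ring is *used* if its inner radius is at most $5R_o$. We need three more notions.

- Shell $i$ is *clean* if $\Lambda^{i+3}\le R_o$ and shells $i-1,i,i+1$ contain no hub.
- For each class, fix one of its points closest to $o$. A shell is *fresh* if it contains one of these points.
- The *bend* of two points $p,p'\ne o$ is $\pi-\angle pop'$. For an interval $I$ of shells, $\beta(I)$ is the largest bend of two enemies lying in these shells, or $0$ if there are no such enemies.

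Among any three directions, two make an angle of at most $2\pi/3$. Hence
$$\text{if the shells of } I\text{ contain three classes, then }\beta(I)\ge\pi/3.\tag{4}$$

Shell $i$ is *regular* if shells $i-1,i,i+1$ are all clean, none of them is fresh, and $\beta([i-1,i+1])\le\frac1{10}$. A regular shell is **flat** if $\beta([i-1,i+1])\le\beta_0$, and **bent** otherwise. All other used shells are **irregular**.

▶ **Lemma 9** (Irregular Shells). *For a used ring of outer radius $r$, let $\nu(o,r)$ be the number of hubs $a$ with $|a|\le20r$ and $\eta r/16\le R_a<r$. Queries in this ring can be answered in $\mathcal O(\log\frac1\varepsilon)$ time with $\mathcal O((1+\nu(o,r))M)$ space.*

**Proof.** A nearest-neighbor of $q$ is no farther from $q$ than $o$ is, so only points with $|p|\le2r$ matter. Apply Lemma 6 to the functions $x\mapsto g_p(rx)/4r^2$ of these points, with $\delta=\eta/16$. Their gradients are $p/2r$. The error in $g_p$ is at most $4r^2\delta\le\eta|q|^2$.

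Let $\delta\le\theta\le2$. If $p/2r\in Y_\theta$, then $\mathsf d_{\rm ne}(p)\le2\theta r$. By Lemma 7 and (G2), $p$ is within $9\theta r$ of a hub $a$ with $R_a\ge\theta r$, and this hub has $|a|\le20r$. By (G1), only $\mathcal O(1)$ such hubs have $R_a\ge r$. So $m_\theta=\mathcal O(1+\nu(o,r))$, and the sum in Lemma 6 is bounded by a geometric series. ◀

Now let $J$ be an interval of regular shells, possibly infinite. Let $J^+$ be $J$ extended by one shell at each finite end, and let $A$ be the set of training points in $J^+$. For each class $c$ that occurs in $A$, let
$$F_c(q)=\max\big(\{0\}\cup\{g_p(q):p\in A,\ l(p)=c\}\big).$$
Let $F(q)$ be the largest of these values, or $0$ if $A$ is empty.

▶ **Lemma 10.** *Let $q$ lie in a shell of $J$. If $A$ is empty, then $l(o)$ is acceptable. Otherwise, every class $c$ of $A$ with $F_c(q)\ge F(q)-\eta|q|^2/2$ is acceptable.*

**Proof.** A point $z$ beyond $J^+$ has $|z|>2|q|$, so $g_z(q)<0$. A point $z$ closer to the origin than $J^+$, including $o$ itself, has $|z|\le|q|/\Lambda$. For such a point, $|g_z(q)|\le3|q|^2/\Lambda\le\eta|q|^2/4$. Thus
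$$\max_{z\in P}g_z(q)\le F(q)+\eta|q|^2/4.$$
Since $g_o=0$, this proves the first claim.

No shell of $J^+$ is fresh, so each class $c$ of $A$ has a point closer to the origin than $J^+$. Hence some point $p$ of class $c$ has $g_p(q)\ge F_c(q)-\eta|q|^2/4$. The three errors add up to $\eta|q|^2$. ◀

▶ **Lemma 11** (Flat and Bent Shells). *Let $J$ be an interval of regular shells, and let $\beta=\beta(J^+)$.*

**(i)** *If $\beta\le\beta_0$, queries in all of $J$ can be answered in $\mathcal O(1)$ time and space.*

**(ii)** *If $J$ is a single bent shell, queries in each of its rings can be answered in $\mathcal O(\log\frac1\varepsilon)$ time with $\mathcal O(\beta M)$ space.*

**Proof.** By (4), $A$ has at most two classes. If it has fewer than two, Lemma 10 gives a constant answer. So assume that it has two, red and blue.

Let $e$ be the unit vector toward some red point of $A$, and write $x=x_1e+x_\perp$ with $x_\perp\perp e$. Every blue point of $A$ is within angle $\beta$ of $-e$, and so every red point is within angle $2\beta$ of $e$. For $p\in A$, put $s=\langle q,p/|p|\rangle$. Then $g_p(q)=2|p|s-|p|^2$, which gives
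$$s\le\pm q_1+2\beta|q|,\qquad g_p(q)\le\max(s,0)^2,\qquad g_p(q)>0\ \Rightarrow\ |p|<2s.\tag{5}$$
The sign is $+$ for red points and $-$ for blue points.

**(i)** If $q_1\ge0$, then (5) gives $F_{\rm blue}(q)\le4\beta_0^2|q|^2=\eta|q|^2/2$. Since $F_{\rm red}\ge0$, red is acceptable by Lemma 10. Symmetrically, blue is acceptable if $q_1<0$.

**(ii)** Consider the ring of outer radius $r$. If $q_1\ge2\beta r$, then $F_{\rm blue}(q)=0$ by (5), and we answer red. If $q_1\le-2\beta r$, we answer blue.

Otherwise $s\le4\beta r$ for all points of $A$, so only those with $|p|\le8\beta r$ can have $g_p(q)>0$. For the query and for these points, introduce the coordinates
$$x=\Big(\frac{q_1}{4\beta r},\ \frac{q_\perp}{2r}\Big),\qquad y=\Big(\frac{p_1}{16\beta r},\ \frac{p_\perp}{32\beta^2r}\Big).$$
Then $g_p(q)/(128\beta^2r^2)$ is an affine function of $x$ with gradient $y$. Since $|p_\perp|\le2\beta|p|$ and $|p_1|\ge|p|/2$, we have $x,y\in\mathbb B$ and $|y_\perp|\le2|y_1|$.

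Apply Lemma 6 to these functions together with a red and a blue copy of the zero function, taking $\delta=\eta/(1024\beta^2)<1$. The resulting error is $\eta r^2/8\le\eta|q|^2/2$, as Lemma 10 requires.

Red gradients have $y_1\ge0$ and blue gradients have $y_1\le0$. So every $y\in Y_\theta$ has $|y_1|\le\theta$, and hence $|y|\le3\theta$. Therefore $m_\theta=\mathcal O(1)$, and the space is $\mathcal O(\delta^{-(d-1)/2})=\mathcal O(\beta^{d-1}M)=\mathcal O(\beta M)$. ◀

**Assembling the Structure.** For each hub, apply Lemma 9 to the used rings of its irregular shells, and Lemma 11(ii) to the rings of its bent shells. Cut each maximal interval of flat shells greedily, from the inside out, into maximal *pieces* $J$ with $\beta(J^+)\le\beta_0$. Apply Lemma 11(i) to each piece. Store the rings and pieces of each hub in a list sorted by radius.

To answer a query $q$, find its hub $o$ by Lemma 8, locate $|q-o|$ in the list of $o$ by binary search, and query the structure found there. The preceding lemmas show that the answer is correct.

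## 4 Size Analysis

### 4.1 Charging Shells to the Border Angle

A *run* is a maximal interval of clean shells of one hub.

▶ **Lemma 12.** *Over all hubs, there are $\mathcal O(|N|)$ used shells that are not clean, and $\mathcal O(|N|)$ runs.*

**Proof.** Each hub $o$ has $\mathcal O(1)$ used shells with $\Lambda^{i+3}>R_o$. For any other shell $i$ that is not clean, there is a hub at some distance $t\in[\Lambda^{i-1},\Lambda^{i+2})$ from $o$, and $t<R_o/\Lambda$. By (G2), there is a hub $a$ with
$$R_a\ge t/2\qquad\text{and}\qquad t/2<|a-o|<3t/2<R_o.$$
By (G1), $R_a\le|a-o|$. Charge $(o,i)$ to $a$.

Given $a$, the hub $o$ has radius greater than $R_a$ and lies within $3R_a$ of $a$, which leaves $\mathcal O(1)$ choices. As $t=\Theta(R_a)$, there are also $\mathcal O(1)$ choices for $i$. This proves the first bound. Each hub has at most one more run than it has used shells that are not clean. ◀

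The next lemma is the main step of the analysis.

▶ **Lemma 13** (Bends Are Paid For). *Consider a family of intervals of clean shells, of any hubs, in which intervals of the same hub are disjoint. If each has $\beta(I)>\beta_0$, then $\sum_I\beta(I)=\mathcal O(\omega)$.*

**Proof.** In each interval, choose two enemies that attain $\beta(I)$, and shrink the interval to the smallest one containing both. For each hub, keep either its odd-numbered or its even-numbered intervals, whichever have the larger sum. This retains at least half of the total, and the remaining intervals of a hub are separated by at least one shell.

Let $S$ be the set of points chosen in the remaining intervals. Fix one such interval $I=[i,j]$. Take its hub $o$ as the origin, and let $p,p'$ be its chosen points, with $|p'|\le|p|$.

*Step 1: isolation.* We claim that every point $z$ chosen for another remaining interval satisfies
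$$|z|\le\tfrac2\Lambda|p'|\quad(\text{an inner point})\qquad\text{or}\qquad|z|\ge\tfrac\Lambda2|p|\quad(\text{an outer point}).\tag{6}$$
This is clear if the other interval belongs to $o$. Suppose that it belongs to a hub $o'\ne o$. Since $I$ is clean, $o'$ is not in shells $i-1,\dots,j+1$ of $o$, so there are two cases.

- If $|o'|<\Lambda^{i-1}$, then $|o'|<R_o$, and (G1) gives $R_{o'}\le|o'|$. The point $z$ lies in a clean shell of $o'$, so $|z-o'|<R_{o'}$. Hence $|z|<2\Lambda^{i-1}$.
- If $|o'|\ge\Lambda^{j+2}$, recall that the shell of $o'$ containing $z$, and its two neighbors, contain no hub. So $|z-o'|$ and $|o-o'|$ differ by a factor greater than $\Lambda$. Hence $|z|\ge|o'|/2\ge\Lambda^{j+2}/2$.

This proves (6). In particular, different intervals have disjoint chosen pairs.

*Step 2: the solid angle.* Invert at $p'$, and recall the identity $|x^*-y^*|=|x-y|/(|x-p'|\,|y-p'|)$. By (6) and $|p-p'|\le2|p|$,
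$$\frac{|z^*|}{|p^*|}=\frac{|p-p'|}{|z-p'|}\le\frac8\Lambda\quad\text{for outer }z,\qquad\frac{|z^*-o^*|}{|p^*-o^*|}=\frac{|z|\,|p-p'|}{|z-p'|\,|p|}\le\frac8\Lambda\quad\text{for inner }z.$$
Let $a$ and $b$ be the unit vectors along $p^*$ and $p^*-o^*$. Suppose that $\langle u,a\rangle$ and $\langle u,b\rangle$ both exceed $8/\Lambda$. Then $\langle u,p^*\rangle$ is positive. It exceeds $\langle u,z^*\rangle$ for outer points by the first inequality, and for inner points by the second. By (1), the successor of $(p',u)$ in $S$ is then $p$.

The lengths $|p^*|$, $|p^*-o^*|$ and $|o^*|$ are proportional to $|p'|$, $|p|$ and $|p-p'|$. So the angle between $a$ and $b$ equals $\angle pop'=\pi-\beta(I)$. A random $u$ therefore has positive inner product with both $a$ and $b$ with probability $\beta(I)/2\pi$. Requiring both products to exceed $8/\Lambda$ loses only $\mathcal O(1/\Lambda)$. Since $\beta(I)>\beta_0$ and $C$ is large,
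$$w_S(p',p)\ \ge\ \frac{\beta(I)}{2\pi}-\mathcal O\Big(\frac1\Lambda\Big)\ \ge\ \frac{\beta(I)}{4\pi}.$$
Summing over the remaining intervals, the original family satisfies $\sum_I\beta(I)\le8\pi\,\omega(S)$. By Lemma 4, $\omega(S)\le\omega(P)$. ◀

### 4.2 Total Size

▶ **Lemma 14.** *The following bounds hold over all hubs.*

**(i)** *The sum of $\beta([i-1,i+1])$ over the bent shells $i$ is $\mathcal O(\omega)$.*

**(ii)** *There are $\mathcal O(\omega)$ irregular shells.*

**(iii)** *There are $\mathcal O(\omega/\sqrt\varepsilon)$ bent shells and flat pieces.*

**Proof.** Consider all intervals $[i-1,i+1]$ of clean shells with bend greater than $\beta_0$. For each residue of $i$ modulo $3$, those of one hub are disjoint. By Lemma 13, their bends sum to $\mathcal O(\omega)$. This proves (i). It also shows that only $\mathcal O(\omega)$ of these intervals have bend greater than $\frac1{10}$, and that there are $\mathcal O(\omega/\beta_0)$ bent shells.

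For (ii), two other causes of irregularity remain. By Lemmas 7 and 12, $\mathcal O(\omega)$ used shells are not clean or lie at the end of a run. To count the fresh clean shells, group those of each run into consecutive triples, leaving at most two per run. Each triple spans an interval of clean shells that contains three classes. By (4) and Lemma 13, there are $\mathcal O(\omega)$ triples. So $\mathcal O(\omega)$ shells are equal or adjacent to a fresh clean shell.

For (iii), every maximal interval of flat shells either extends outward to infinity or is followed by a bent or irregular shell. So there are $\mathcal O(\omega/\beta_0)$ maximal intervals. A piece $[i,j]$ that is not the last in its interval has $\beta([i-1,j+2])>\beta_0$ by maximality, and all of these shells are clean. Taking every fourth such piece of a hub makes the extended intervals disjoint. By Lemma 13, there are $\mathcal O(\omega/\beta_0)$ such pieces. ◀

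**Proof of Theorem 1.** We first amortize the terms $\nu(o,r)$ of Lemma 9, as is customary for AVDs [4]. A hub $a$ is counted in $\nu(o,r)$ for only $\mathcal O(L)$ values of $r$. For each of these values, $o$ must have radius at least $r/10$ and lie within $20r$ of $a$, which leaves $\mathcal O(1)$ choices by (G1). Thus $\nu(o,r)$ sums to $\mathcal O(|N|L)$ over all used rings of all hubs.

By Lemmas 7, 9 and 14(ii), the irregular shells take $\mathcal O(\omega LM)$ space. By Lemmas 11(ii) and 14(i), so do the bent shells. The hub structure, the flat pieces and the sorted lists take $\mathcal O(\omega L/\sqrt\varepsilon)$ space, which is $\mathcal O(\omega LM)$ because $d\ge2$. Each of the three stages of a query takes $\mathcal O(\log\frac\omega\varepsilon)$ time.

As for preprocessing, the hubs and their order are computed by brute force. At most $n$ shells of a hub contain training points, and each stretch of empty shells can be processed at once. Lemma 6 is applied $\mathcal O(nL/\sqrt\varepsilon)$ times, always with $\delta=\Omega(\varepsilon)$. The total time is polynomial. ◀

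### 4.3 The Lower Bound

The construction uses the standard packing of a sphere, which also shows that Dudley's bound for polytope approximation [7] is tight.

**Proof of Theorem 3.** Let $U$ be a maximal set of unit vectors with pairwise distances at least $4\sqrt\varepsilon$, so that $|U|=\Theta(M)$. A *gadget* consists of a blue point at the origin and red points at an arbitrary subset of $U$. For $u\in U$, consider the query $\lambda u$, where $\lambda=\frac12+\varepsilon$. Its distance to the blue point is $\lambda$.

If $u$ is present, then its distance to the query is $\frac12-\varepsilon<\lambda/(1+\varepsilon)$, so the answer must be red. If $u$ is absent, every red point $u'$ of the gadget satisfies
$$|\lambda u-u'|^2=(1-\lambda)^2+\lambda|u-u'|^2\ \ge\ (\lambda^2-2\varepsilon)+8\varepsilon\ >\ (1+\varepsilon)^2\lambda^2,$$
so the answer must be blue.

Place $\lfloor W/2\rfloor$ gadgets with centers at least $10$ apart, and add one distant red point. By Lemma 5, every resulting training set has $\omega\le W$. There are $m'=\lfloor W/2\rfloor\,|U|=\Theta(m)$ fixed queries on which these training sets force all $2^{m'}$ vectors of answers. This proves the bound in bits.

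For real numbers we follow Goldberg and Jerrum [12]. Suppose that the structure has $s\le m'$ words, each either a real number or an integer of $\mathcal O(\log 2s)$ bits. Fix which words are integers, and fix their values. There are $(2s)^{\mathcal O(s)}$ ways to do so. The answer to each query is now determined by the signs of $2^{\mathcal O(T)}$ polynomials of degree $2^{\mathcal O(T)}$ in the real words.

By Warren's theorem [21], in the form given in [12], $K$ polynomials of degree at most $D$ in $s$ variables have at most $(\mathcal O(KD))^s$ sign vectors. Hence $2^{m'}\le(m'2^{T})^{\mathcal O(s)}$, which gives $s=\Omega(m/(T+\log m))$. ◀

## A Proof Details

We now prove Lemma 6. The cells below play the role of the Macbeath regions in [1, 3], and the terms *resolved* and *ambiguous* are borrowed from [10]. The count of ambiguous cells combines Minty's parametrization [16] with a primal–dual volume argument in the spirit of [2, 7].

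We use two classical facts (see [20]), applied within the affine hull when a set is not full-dimensional.

- **(John)** A compact convex set $K=-K$ in $\mathbb R^d$ satisfies $\mathcal E\subseteq K\subseteq\sqrt d\,\mathcal E$ for some ellipsoid $\mathcal E$ centered at the origin.
- **(Minkowski–Radon)** A compact convex set $D$ with centroid $\bar y$ satisfies $\bar y-D\subseteq d(D-\bar y)$. Consequently $\bar y+\frac1{d+1}(D-D)\subseteq D$.

**Local Norms.** Let $f$ be the pointwise maximum of $G$, and let $g_x\in G$ attain this maximum at $x$. For a convex combination $g$ of members of $G$, let ${\rm gap}_x(g)=f(x)-g(x)\ge0$. For $\tau>0$, define the convex set and the norm
$$D(x,\tau)=\{\nabla g:g\in{\rm conv}\,G,\ {\rm gap}_x(g)\le\tau\},\qquad\|v\|_{x,\tau}=|v|+\frac1\tau\max_{y,y'\in D(x,\tau)}\langle v,y-y'\rangle.$$
For $\tau\le1$ we have $|v|\le\|v\|_{x,\tau}\le3|v|/\tau$. Call two norms *comparable* if they agree up to factors that depend only on $d$.

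▶ **Lemma 15.**

**(i)** *For $\lambda\ge1$, the width of $D(x,\lambda\tau)$ in any direction is between $1$ and $\lambda$ times that of $D(x,\tau)$.*

**(ii)** *Suppose that $\|q-x\|_{x,\tau}\le\frac12$. Then ${\rm gap}_q(g_x)\le\tau/2$ and ${\rm gap}_x(g_q)\le\tau/2$. A function with gap at most $\tau$ at one of $x$ and $q$ has gap at most $2\tau$ at the other. The norms $\|\cdot\|_{x,\tau}$ and $\|\cdot\|_{q,\tau}$ are comparable.*

**Proof.** The function $(1-1/\lambda)g_x+g/\lambda$ has gap ${\rm gap}_x(g)/\lambda$ at $x$. Therefore
$$D(x,\tau)\subseteq D(x,\lambda\tau)\subseteq\nabla g_x+\lambda\big(D(x,\tau)-\nabla g_x\big),$$
which proves (i).

For (ii), let $\mu=\max(\tau,{\rm gap}_x(g))$. By (i), $|\langle q-x,\nabla g-\nabla g_x\rangle|\le\mu/2$. So $g_x(q)-g(q)$ is within $\mu/2$ of ${\rm gap}_x(g)$. In particular, it is at least $-\tau/2$ for every $g$, which gives ${\rm gap}_q(g_x)\le\tau/2$. It follows that
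$$ {\rm gap}_x(g)-\mu/2\ \le\ {\rm gap}_q(g)\ \le\ {\rm gap}_x(g)+\mu/2+\tau/2.$$
This yields the other statements about gaps. Finally, $D(x,\tau)\subseteq D(q,2\tau)$ and $D(q,\tau)\subseteq D(x,2\tau)$, so the norms are comparable by (i). ◀

**The Hierarchy.** The levels are $\tau=1,\frac12,\frac14,\dots$, ending at the first value that is at most $\delta$. Fix a level. For $x\in\mathbb B$, write $D_x=D(x,\tau)$ and $K_x=D_x-D_x$. Let the John ellipsoid of $K_x$ have semi-axes $a_1\ge\dots\ge a_d\ge0$ along an orthonormal basis $e_1,\dots,e_d$. Define the box
$$E_x=\{v:|\langle v,e_i\rangle|\le b_i\text{ for all }i\},\qquad b_i=\frac1{2d(1+\sqrt d\,a_i/\tau)}.$$
We have $\|e_i\|_{x,\tau}\le1+\sqrt d\,a_i/\tau$ and $\|v\|_{x,\tau}\ge|\langle v,e_i\rangle|(1+a_i/\tau)$. With $c_0=1/(2d^{3/2})$, these give
$$\{v:\|v\|_{x,\tau}\le c_0\}\subseteq E_x\subseteq\{v:\|v\|_{x,\tau}\le\tfrac12\}.$$

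Take a set of $\mathcal O(\tau^{-d})$ points of $\mathbb B$ that comes within distance $c_0\tau/6$ of every point of $\mathbb B$. Scan this set, and make $x$ a *node* unless it lies in $x'+\frac12E_{x'}$ for an earlier node $x'$. The *cell* of a node $x$ is $x+E_x$.

Since $\|v\|_{x,\tau}\le3|v|/\tau$, the cells of a level cover $\mathbb B$. Any two nodes of a level are more than $c_0/2$ apart in the norm of the earlier one. A volume argument then gives the following principle.

> **Packing.** Given a norm and a point, only $\mathcal O(1)$ nodes of a level have a comparable norm and lie within distance $\mathcal O(1)$ of that point in the given norm.

A node $x$ is *ambiguous* if two differently labeled members of $G$ have gap at most $\tau$ at $x$, and it is *resolved* otherwise. The *children* of an ambiguous node above the last level are the nodes of the next level whose cells meet its own. Apply Lemma 15 at a common point of the two cells. It shows that the norm of a child is comparable to that of its parent, and that the child lies within distance $\mathcal O(1)$ of the parent in this norm. By packing, each node has $\mathcal O(1)$ children. Likewise, the first level has $\mathcal O(1)$ nodes.

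We store the first level and all nodes reachable from it. Each node keeps its cell and the label of $g_x$.

A query $q\in\mathbb B$ descends through cells that contain it. It stops at a resolved or last-level node $x$, and returns the label of $g_x$. This takes $\mathcal O(\log\frac2\delta)$ time. If $x$ is resolved, then $g_q$ has the same label as $g_x$, by Lemma 15(ii). If $x$ is on the last level, the same lemma gives ${\rm gap}_q(g_x)\le\delta$. So the answer is correct.

**Counting Ambiguous Nodes.** The *type* of a node $x$ at level $\tau$ is the least power of two $\theta$ with $\theta\ge\max(\tau,{\rm diam}\,D_x)$. Note that $\tau\le\theta\le2$.

▶ **Lemma 16.** *Level $\tau$ has $\mathcal O\big(m_\theta(\theta/\tau)^{(d-1)/2}\big)$ ambiguous nodes of type $\theta$.*

**Proof.** For such a node $x$, let $\bar y_x$ be the centroid of $D_x$, and put
$$H_x=\frac{K_x}{2d+2},\qquad Z_x=\theta(x+E_x)+(\bar y_x+H_x).$$
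By the Minkowski–Radon inclusion, every $y\in\bar y_x+H_x$ satisfies $y+H_x\subseteq D_x$. We bound the location, the volume and the overlap of the sets $Z_x$.

*Location.* Since $x$ is ambiguous and ${\rm diam}\,D_x\le\theta$, the set $D_x$ contains a point of $Y_\theta$. All of $Z_x$ is within $5\theta/2$ of that point. So the union of the sets $Z_x$ has volume $\mathcal O(m_\theta\theta^d)$.

*Volume.* The set $Z_x$ is convex and centrally symmetric, and it extends by $\Omega(\theta b_i+a_i)$ from its center along each $e_i$. Each of these lengths is $\Omega(\sqrt{\theta\tau})$. Indeed, if $a_i\le\sqrt{\theta\tau}$, then $b_i=\Omega(\sqrt{\tau/\theta})$. Moreover, the first length is $\Omega(\theta)$, because either $\theta=\tau$, or $\sqrt d\,a_1\ge{\rm diam}\,D_x>\theta/2$. Hence
$${\rm vol}(Z_x)=\Omega\big(\theta\,(\theta\tau)^{(d-1)/2}\big).$$

*Overlap.* Suppose that $Z_x$ meets $Z_{x'}$. Then $\theta q+y=\theta q'+y'$, where $q$ and $q'$ lie in the cells of $x$ and $x'$, and where $y\in\bar y_x+H_x$ and $y'\in\bar y_{x'}+H_{x'}$. Put $v=q'-q$, so that $\langle v,y'-y\rangle=-\theta|v|^2\le0$.

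Choose $g'\in{\rm conv}\,G$ with gradient $y'$ and ${\rm gap}_{x'}(g')\le\tau$. Let $g\in{\rm conv}\,G$ be any function with ${\rm gap}_x(g)\le\tau$. Expanding the definitions gives
$${\rm gap}_{q'}(g)+{\rm gap}_q(g')={\rm gap}_q(g)+{\rm gap}_{q'}(g')+\langle v,y'-\nabla g\rangle.$$
By Lemma 15(ii), both gaps on the right are at most $2\tau$. Therefore
$$0\ \le\ {\rm gap}_{q'}(g)\ \le\ 4\tau+\langle v,y-\nabla g\rangle.\tag{7}$$
So $\langle v,z-y\rangle\le4\tau$ for all $z\in D_x$. As $y+H_x\subseteq D_x$, we obtain $\langle v,z\rangle\le(8d+8)\tau$ for all $z\in K_x$.

This has two consequences. First, $\|v\|_{x,\tau}=\mathcal O(1)$, since $|v|\le3$. Second, (7) now gives $D_x\subseteq D(q',(8d+12)\tau)$, so Lemma 15 implies $\|\cdot\|_{x,\tau}=\mathcal O(\|\cdot\|_{x',\tau})$. By symmetry the two norms are comparable, and hence $\|x'-x\|_{x,\tau}=\mathcal O(1)$. By packing, $Z_x$ meets only $\mathcal O(1)$ of the other sets.

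Dividing the volume of the union by the lower bound on the volume of one set proves the lemma. ◀

Only ambiguous nodes at levels $\tau>\delta$ have children, and each has $\mathcal O(1)$ of them. Since $d\ge2$, the sum of Lemma 16 over these levels is geometric for each $\theta$. The number of stored nodes is therefore
$$\mathcal O\Big(1+\sum_{\theta}\ \sum_{\delta<\tau\le\theta}m_\theta(\theta/\tau)^{(d-1)/2}\Big)=\mathcal O\Big(1+\sum_\theta m_\theta(\theta/\delta)^{(d-1)/2}\Big).$$

Finally, each $D(x,\tau)$ is the convex hull of $\mathcal O(|G|^2)$ explicit points. An ellipsoid that approximates $K_x$ within a constant factor can be computed in polynomial time, and using it in place of the John ellipsoid changes only the constants. The construction therefore takes time polynomial in $|G|$ and $1/\delta$. This completes the proof of Lemma 6. ◀
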